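# The Worst-Case Size of Optimality Preserving Aggregated Models for Lossless Storage in Radial Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—An aggregated model lets a population of distributed energy resources be scheduled without reference to its individual devices. This paper quantifies how much line limits add to the size of such a model. We consider arbitrarily many lossless storage devices with time-varying power and energy bounds over $K$ time steps. They are connected by a radial network with at most $D$ limited lines between any device and the root, and a feasible baseline schedule is given. The model must preserve optimal costs up to a fraction $\varepsilon$ of the total device throughput. Let $D$ be fixed, and let $1/\varepsilon$ grow faster than every power of $\log K$ but more slowly than every positive power of $K$. We prove that $K^{D+2+o(1)}$ bits are then necessary and sufficient in the worst case. In this regime, each nested line limit therefore costs one factor of $K$. The upper bound is attained by a reduced feeder, and the lower bound holds for every type of model. If the depth is unrestricted, even unbranched feeders require $K^{\Omega(\log K/\log\log K)}$ bits at $\varepsilon=1/K$. We also give inner approximations whose size is independent of the number of devices, and we discuss the limits of the results.

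## I. Introduction

An aggregator of Distributed Energy Resources (DERs) has to schedule the total power exchange of its devices with the upper-level grid. For this purpose it needs a description of the feasible exchange profiles. The description should be small, and scheduling with it should give nearly the same cost as scheduling with all device models.

Appino, Hagenmeyer and Faulwasser [1] call this requirement *optimality preserving aggregation*. They study the time-varying battery obtained by summing the bounds of the devices. They also point out that network constraints, which limit partial sums of the device variables, are outside their analysis, and they leave these for future work.

Many other models have been developed. Exact ones exist for fleets that only charge or only discharge [2], [3]. Approximate ones use zonotopes [4], several virtual batteries [5], or selected vertices [6]. For lossless devices the exact feasible set is a generalized polymatroid [7]. This structure survives line limits in radial networks [8], but its explicit description has exponentially many inequalities. Compact network-aware approximations are proposed in [9], [10], among others.

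Related size questions have been studied for cuts in graphs. Storing all minimum cuts between $k$ terminals exactly can take $2^{\Omega(k)}$ words [11]. Small approximate representations exist for planar and quasi-bipartite graphs, and lower bounds are known for representations obtained by contraction [12]. Sums of nonnegative submodular functions can be approximated with polynomially many terms [13], which covers fleets without a network.

These works leave a basic question unanswered: *How large must an approximately optimality preserving model be when the devices sit behind nested line limits?*

We study this question for lossless devices in radial networks with a feasible baseline. Let $K$ be the horizon, $D$ the nesting depth of the line limits, and $\varepsilon$ the admissible error relative to the total device throughput. Our contributions are the following.

- For fixed $D$ and $(\log K)^{\omega(1)}\le 1/\varepsilon\le K^{o(1)}$, the optimal worst-case size is $K^{D+2+o(1)}$ bits. The lower bound places no restriction on the form of the model or on the effort spent computing it.
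- For unrestricted depth, no size polynomial in $K$ and $1/\varepsilon$ suffices, even for unbranched feeders.
- For fixed $D$, there is an inner approximation with a number of virtual devices polynomial in $K$ and $1/\varepsilon$. It retains a fraction $1/(1+\varepsilon)$ of the optimal savings for every convex cost.

The main work is the lower bound. It makes a feeder act as a recursive decoder for an error-correcting code, with congested time steps serving as reusable memory. It borrows three ideas:

- recovering a polynomial from its values along a line [15];
- running a reversible computation on all register contents in parallel [16], which is combined with polynomial interpolation in [17];
- querying many stored records at once, as in [18].

The upper bounds use conditional sampling, as in multistage stochastic programming [14], and the theorem of [13].

Section II states the problem. Section III expresses the flexibility of a feeder through cuts, and Section IV introduces the basic element of the lower bound. Section V contains the theorems and their proofs. Section VI discusses them, and Section VII concludes. Logarithms are to base two, and $(a)_+=\max(a,0)$.

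## II. Scheduling in Radial Networks

### A. Energy-Constrained Devices

We use the device model of [1] with unit sampling period and horizon $\mathcal K=\{0,\dots,K-1\}$. Device $j\in\mathcal N=\{1,\dots,N\}$ satisfies

$$
\begin{gathered}
e_j(k+1)=e_j(k)+p_j(k),\qquad e_j(0)=0,\\
p_j(k)\in[\underline p_j(k),\overline p_j(k)],\qquad
e_j(k+1)\in[\underline e_j(k+1),\overline e_j(k+1)]
\end{gathered}\tag{1}
$$

for all $k\in\mathcal K$. The bounds are finite, and energy is measured from its initial value. We do not impose the further conditions that [1] places on these bounds.

The *throughput* $\mu_j$ of the device is the maximum of $\sum_k|p_j(k)|$ subject to (1).

### B. Scheduling with Network Constraints

The devices downstream of a limited line form a *group* $\mathcal G\subseteq\mathcal N$. The line imposes

$$
\underline P_{\mathcal G}(k)\le\sum_{j\in\mathcal G}p_j(k)\le\overline P_{\mathcal G}(k),\qquad k\in\mathcal K. \tag{2}
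$$

These bounds describe the headroom left by inflexible loads. They may vary with time and may be infinite. The network is radial, so any two groups are disjoint or nested.

We call the system (1)–(2) a *feeder*. Its *depth* is the largest number of groups containing one device. It is *unbranched* if its groups form a chain. Its throughput is $\mu=\sum_j\mu_j$.

**Assumption 1 (Feasible baseline).** Every interval in (1) and (2) contains zero. ∎

Any feasible feeder takes this form when powers and energies are measured as deviations from one feasible schedule. Assumption 1 is in force throughout.

The *flexibility set* $\mathcal F\subset\mathbb R^K$ consists of all profiles $P=\sum_jp_j$ allowed by (1)–(2). For an inflexible profile $L\in\mathbb R^K$ and a cost $c:\mathbb R\to\mathbb R$, the scheduling problem has the value

$$
V(\mathcal F;c,L)=\inf_{P\in\mathcal F}\ \sum_{k\in\mathcal K}c\big(P(k)-L(k)\big). \tag{3}
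$$

*Scaling* a feeder by $a>0$ means multiplying all its bounds by $a$. This multiplies both $\mathcal F$ and $\mu$ by $a$.

### C. Aggregated Models and Their Size

Aggregated scheduling replaces $\mathcal F$ in (3) by a nonempty set $\hat{\mathcal F}$. Let $d_H$ denote the Hausdorff distance in the $\ell_1$ norm. The next lemma is a quantitative counterpart of [1, Lemma 1].

**Lemma 1 (Approximately optimality preserving aggregation).** We have $d_H(\mathcal F,\hat{\mathcal F})\le\varepsilon$ if and only if

$$|V(\mathcal F;c,L)-V(\hat{\mathcal F};c,L)|\le\varepsilon$$

for all $L$ and all 1-Lipschitz $c$.

*Proof.* The objective of (3) is 1-Lipschitz in the $\ell_1$ norm, which gives one direction. For the other, take $c=|\cdot|$. Then (3) is the distance from $L$ to the set, and we let $L$ range over $\mathcal F\cup\hat{\mathcal F}$. ∎

**Definition 1 (Size of aggregation).** An *aggregation scheme of size $B$* assigns a string of $B$ bits to each feeder in a given class, and a set $\hat{\mathcal F}$ to each string. It is *$\varepsilon$-accurate* if $d_H(\mathcal F,\hat{\mathcal F})\le\varepsilon$ for every feeder in the class.

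We write $B(K,D,\varepsilon)$ for the least size of an $\varepsilon$-accurate scheme for all feeders with horizon $K$, depth at most $D$, and throughput $\mu\le1$. ∎

The condition $\mu\le1$ fixes the unit of energy. The number of devices is unrestricted. Virtual batteries, zonotopes, mixed-integer programs and neural networks all fit Definition 1 once their parameters are written with finite precision. Section VI-A treats linear models with exact real coefficients.

## III. Calculating the Flexibility of a Feeder

Extend each profile by the coordinate $P(K)=-\sum_{k\in\mathcal K}P(k)$. For a binary *price vector* $y\in\{0,1\}^{K+1}$, define the *cut function*

$$f(y)=\max_{P\in\mathcal F}y^\top P.$$

The *components* of a feeder are its maximal groups, each with all constraints inside it, and the devices that belong to no group. Removing the outer line limit from a group leaves a feeder of smaller depth, which we call its *interior*.

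The following facts are standard consequences of network flow duality; compare [7], [8].

**Lemma 2 (Cut function).**

(a) The function $f$ is submodular, satisfies $0\le f\le\mu$, and vanishes at the two constant price vectors.

(b) For every $\pi\in\mathbb R^{K+1}$,
$$\max_{P\in\mathcal F}\pi^\top P=\int_{\mathbb R}f(\mathbf 1[\pi>\tau])\,d\tau .$$

(c) The function $f$ is the sum of the cut functions of the components. A group $\mathcal G$ whose interior has cut function $f_{\rm in}$ has cut function
$$
\min_{y'}\Big\{f_{\rm in}(y')+\sum_{k\in\mathcal K}\big[\overline P_{\mathcal G}(k)(y_k-y'_k)_++|\underline P_{\mathcal G}(k)|(y'_k-y_k)_+\big]\Big\}. \tag{4}
$$
The minimum is over binary $y'$ with $y'_K=y_K$, and $\infty\cdot0=0$.

*Proof.* Form a graph with terminals $0,\dots,K$ and with one vertex per time step for each group and each device. At step $k$, arcs follow the feeder from terminal $k$ to the devices. They carry the group powers and the device powers. A further arc from $(j,k)$ to $(j,k+1)$ carries $e_j(k+1)$, where every $(j,K)$ is identified with terminal $K$.

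Then (1)–(2) say that flow is conserved at all non-terminals and that each arc flow lies in an interval $[l,u]\ni0$. The extended profile $P$ lists the net outflows of the terminals. For vertex labels $\psi$, put

$$
\Gamma(\psi)=\sum_{\text{arcs }(v,w)}\big[u_{vw}(\psi_v-\psi_w)_++|l_{vw}|(\psi_w-\psi_v)_+\big].
$$

By linear programming duality, $\max_P\pi^\top P$ is the minimum of $\Gamma(\psi)$ over labels equal to $\pi$ on the terminals. Moreover, $\Gamma(\psi)=\int\Gamma(\mathbf 1[\psi>\tau])\,d\tau$. It follows that

$$
f(y)=\min\{\Gamma(\psi):\ \psi\text{ binary},\ \psi=y\text{ on the terminals}\}, \tag{5}
$$

and that "$\ge$" holds in (b). The entries of $P$ sum to zero, so $\pi^\top P=\int\mathbf 1[\pi>\tau]^\top P\,d\tau$. This gives "$\le$".

On binary labels $\Gamma$ is submodular, and partial minimization preserves submodularity. The other claims of (a) follow from $0\in\mathcal F$, from the zero sum of $P$, and from $|y^\top P|\le\sum_{k\in\mathcal K}|P(k)|$.

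Finally, $\mathcal F$ is the Minkowski sum of the sets of the components. Formula (4) is (5) with the arcs of the outer line written separately. ∎

Let $f,\hat f$ be the cut functions of two feeders. Applying (b) to their support functions gives

$$
\max_y|f(y)-\hat f(y)|\le\alpha\ \Longrightarrow\ d_H(\mathcal F,\hat{\mathcal F})\le2\alpha, \tag{6}
$$

$$
\hat f\le f\le(1+\varepsilon)\hat f\ \Longrightarrow\ \hat{\mathcal F}\subseteq\mathcal F\subseteq(1+\varepsilon)\hat{\mathcal F}. \tag{7}
$$

For (6), take $\|\pi\|_\infty\le1$ and $\pi_K=0$, so that only $\tau\in[-1,1]$ contributes.

Call a group *closed on* $\mathcal W\subseteq\mathcal K$ if both its bounds are zero on $\mathcal W$ and infinite elsewhere. For such a group, (4) simply minimizes $f_{\rm in}$ over the prices on $\mathcal W$.

**Example 1 (A congested step as an internal variable).** One device can shift a unit of energy in either direction between steps 0 and 1. Another can do so between steps 1 and 2. Together they have $f(y)=|y_0-y_1|+|y_1-y_2|$. If they form a group closed on $\{1\}$, then $f(y)=|y_0-y_2|$.

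A second, disjoint group closed on $\{1\}$ would minimize over its own copy of $y_1$. The same time step can thus be used independently by any number of groups. ∎

## IV. Price-Controlled Coupling of Time Steps

We next show that the prices at some steps can decide whether two other steps are coupled. Reserve an initial segment of the horizon as *control steps*. In this section and in the proof of the lower bound, $y_K=0$.

**Definition 2 (Switch).** Let $\mathcal A,\mathcal A'$ be sets of control steps, and let $u\ne v$ be later steps. The *switch between $u$ and $v$ with on-set $\mathcal A$ and off-set $\mathcal A'$* consists of two devices.

- The first has power in $[0,1]$ on $\mathcal A$ and final energy in $[0,1]$.
- The second has power in $[0,1]$ on $\mathcal A'$ and final energy zero.
- Both have power in $[-\frac12,\frac12]$ at $u$ and $v$, and zero power at all remaining steps.
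- Both have energy in $[0,1]$ at the end of the control steps. Their other energy bounds are $[-2,2]$ and never bind. ∎

Each of the two devices has throughput at most 2. We say that $y$ *hits* a set of steps if it equals one at some step in the set.

**Lemma 3 (Cut function of a switch).** If $y$ hits $\mathcal A$ but not $\mathcal A'$, the switch has $f(y)=1+|y_u-y_v|$. If $y$ hits $\mathcal A'$ but not $\mathcal A$, it has $f(y)=1$.

*Proof.* Let $t\in[0,1]$ be the energy that a device charges during the control steps. The device maximizes $at+y_up(u)+y_vp(v)$, where $a=1$ if its set is hit and $a=0$ otherwise. The constraint is $0\le t+p(u)+p(v)\le1$ for the first device and $t+p(u)+p(v)=0$ for the second. Checking the four values of $(y_u,y_v)$ gives these maxima:

| | set is hit | set is not hit |
|---|---|---|
| first device | $1+\frac12\lvert y_u-y_v\rvert$ | $\frac12(y_u+y_v)$ |
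| second device | $1-\frac12(y_u+y_v)$ | $\frac12\lvert y_u-y_v\rvert$ |

The last column is attained with $t=0$, so empty sets are covered. Adding the appropriate entries proves the claim. ∎

**Remark 1 (Why coding is needed).** Switches could be used to select one of $M$ subfeeders, each holding different data. The total throughput would then grow by a factor of $M$, while only one subfeeder would affect the answer. The required relative accuracy would tighten as fast as the amount of data grows.

The construction below lets all subfeeders contribute to every answer. One level then multiplies the data by almost $K$ and the throughput by only a power of $\log K$. ∎

## V. The Size of Optimality Preserving Models

**Theorem 1 (Upper bound).** Let $0<\varepsilon\le1$, $D\ge0$, and

$$R=\big\lceil16(D+1)^2(K+2)/\varepsilon^2\big\rceil .$$

For every feeder of depth at most $D$ with $\mu\le1$, there is a feeder of depth at most $D$ with at most $R^{D+1}$ devices and $d_H(\mathcal F,\hat{\mathcal F})\le\varepsilon$. Moreover, with an absolute constant $C$,

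$$B(K,D,\varepsilon)\le C\,(D+1)\,K\,R^{D+1}\log R. \qquad ∎$$

**Theorem 2 (Lower bound).** For every $\theta\in(0,1)$ there is a $K_0$ with the following property. If $K\ge K_0$, $0\le D\le\log K$, and $0<\varepsilon\le(\log K)^{-2(D+2)/\theta}$, then

$$B(K,D,\varepsilon)\ge K^{(1-\theta)(D+2)}.$$

The bound holds even if the scheme only has to report the value (3) to within $\varepsilon$ for the single cost $c(G)=(-G)_+$ and all $L\in\{-1,1\}^K$. ∎

The two theorems determine the exponent.

**Corollary 1 (One factor of $K$ per level).** Fix $D\ge0$, and let $\varepsilon=\varepsilon(K)$ satisfy

$$\frac{\log(1/\varepsilon)}{\log\log K}\to\infty,\qquad\frac{\log(1/\varepsilon)}{\log K}\to0 .$$

Then $B(K,D,\varepsilon)=K^{D+2+o(1)}$. ∎

An example is $\varepsilon=2^{-\sqrt{\log K}}$. The growth in size does not depend on branching of the network.

**Corollary 2 (Unbranched feeders).** For large $K$, every $(1/K)$-accurate scheme for unbranched feeders of unrestricted depth with $\mu\le1$ has size at least $K^{\log K/(9\log\log K)}$. ∎

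A schedule computed from the model of Theorem 1 may need a correction of $\ell_1$ size $\varepsilon$ before it can be dispersed to the devices. A larger model avoids this correction.

**Theorem 3 (Aggregation with guaranteed feasibility).** Let $0<\varepsilon\le1$. For every feeder of depth at most $D$, there is a feeder of depth at most $D$ with at most $\big(C(D+1)^2K^3/\varepsilon^2\big)^{D+1}$ devices such that

$$\hat{\mathcal F}\subseteq\mathcal F\subseteq(1+\varepsilon)\hat{\mathcal F}. \tag{8}$$

Here $C$ is an absolute constant. For every convex objective, scheduling over $\hat{\mathcal F}$ achieves at least the fraction $1/(1+\varepsilon)$ of the optimal savings over the baseline. ∎

For $\mu\le1$, condition (8) implies $d_H(\mathcal F,\hat{\mathcal F})\le\varepsilon$. Theorem 2 and Corollary 2 therefore also apply to all models satisfying (8).

### A. Proofs of Theorems 1 and 3

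*Proof of Theorem 1.* Put $\alpha=\varepsilon/(4(D+1))$, so that $R\alpha^2\ge K+2$. We prove the following claim by induction on $d$.

> A feeder of depth at most $d$ and throughput $\mu$ can be replaced by a feeder of depth at most $d$ and the same throughput, with $|f-\hat f|\le(d+1)\alpha\mu$. The new feeder, and the interior of each of its groups, has at most $R$ components.

Discard components of zero throughput. If none remain, there is nothing to prove. Otherwise let the components have cut functions $f_i$ and throughputs $\mu_i$. Draw $R$ of them independently with probabilities $\mu_i/\mu$, and scale each drawn copy by $\mu/(R\mu_i)$.

Each copy has throughput $\mu/R$. For fixed $y$, its cut function lies in $[0,\mu/R]$ and has mean $f(y)/R$. By Hoeffding's inequality, the sum deviates from $f(y)$ by more than $\alpha\mu$ with probability at most $2e^{-2R\alpha^2}$. Since $2^{K+2}e^{-2R\alpha^2}<1$, some draw has error at most $\alpha\mu$ for all $y$. This proves the case $d=0$.

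For $d>0$, apply the induction hypothesis to the interior of each drawn group. Its cut function changes by at most $d\alpha\mu/R$. By (4), the cut function of the group changes by no more. Summing over the $R$ copies proves the claim.

For $d=D$ we obtain at most $R^{D+1}$ devices and an error of at most $\varepsilon/4$ in the cut function. There are at most $2R^{D+1}$ devices and groups together, with at most $8KR^{D+1}$ bounds.

No arc flow exceeds the total throughput in magnitude. Hence we may clip all bounds to $[-1,1]$ without changing the feasible set. Now round each bound towards zero to a multiple of

$$\eta=\varepsilon/(32KR^{D+1}).$$

Assumption 1 is preserved. By (5), the cut function changes by at most $\varepsilon/4$. Then (6) gives $d_H\le\varepsilon$.

Since $1/\eta\le R^{D+3}$, each bound takes $O((D+1)\log R)$ bits. The tree takes $O(1)$ bits per node. The size bound follows. ∎

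*Proof of Theorem 3.* We use [13, Theorem 1.4]. It states that for nonnegative submodular functions $f_i$ on a ground set of size $r$, each vanishing on the empty set, and for $0<\alpha<1$, there are weights $w_i\ge0$ with

$$(1-\alpha)\sum_if_i\le\sum_iw_if_i\le(1+\alpha)\sum_if_i ,$$

of which only $O(r^3/\alpha^2)$ are nonzero.

Apply this to the components, with $r=K+1$ and $\alpha=\varepsilon/(4(D+1))$. Keep those with nonzero weight and scale them by $w_i/(1+\alpha)$. The new cut function lies between $(1-2\alpha)f$ and $f$. Repeat the procedure in the interior of every retained group.

The line terms in (4) are nonnegative. Hence, for $\gamma\le1$, a bound $\gamma f_{\rm in}\le\hat f_{\rm in}\le f_{\rm in}$ passes from an interior to its group. After $D+1$ levels,

$$f\ge\hat f\ge(1-2\alpha)^{D+1}f\ge(1-\varepsilon/2)f\ge f/(1+\varepsilon).$$

The number of devices is as stated, and (7) gives (8). If $P^\star$ is optimal over $\mathcal F$, then $P^\star/(1+\varepsilon)\in\hat{\mathcal F}$. Convexity on the segment from $0$ to $P^\star$ gives the claim about savings. ∎

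### B. Proofs of Theorem 2 and the Corollaries

We first construct a feeder that evaluates a polynomial. We then count how many such feeders a scheme has to distinguish.

Fix a prime $q$ and positive integers $m,b$ with

$$m(2^b-1)\le q-2. \tag{9}$$

Put $n=mb$, so that $n\le q-2$, and put $Z=\mathbb F_q^m$. Let $g_1,\dots,g_n\in Z$ be the unit vectors multiplied by $1,2,\dots,2^{b-1}$. Then

$$h(x)=\sum_{i=1}^nx_ig_i$$

maps $\{0,1\}^n$ bijectively onto the grid $\{0,\dots,2^b-1\}^m\subset Z$.

We use the time steps as follows.

- The control steps consist of a set $\mathcal S$ of *selector steps* and of two *literal steps* for each of $nD$ bits.
- Among the later steps we reserve disjoint sets $\mathcal W_1,\dots,\mathcal W_D$, each of size $(q-1)^2q^{m+1}$.
- A *port* is a list $u=(u_s)_{s\in\mathbb F_q}$ of distinct non-control steps.

An *address* is a tuple $(x^1,\dots,x^D,\sigma)$ with $x^d\in\{0,1\}^n$ and $\sigma\in\mathcal S$. A price vector *encodes* this address if $\sigma$ is the only selector step with price one, and the literal steps of each bit $x^d_i$ have prices $x^d_i$ and $1-x^d_i$.

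Taking the two literal steps of a bit as on-set and off-set, in either order, gives a switch that is on for a prescribed value of that bit.

Call $\Phi:Z^d\times\mathcal S\to\mathbb F_q$ *admissible* if, for each $\sigma$, it is a polynomial of total degree at most $q-2$ in each of its $d$ vector arguments. Define

$$\beta_0=q^2,\qquad\beta_d=(q-1)(2qn+\beta_{d-1}).$$

Then $\beta_d+2q^2\le q(\beta_{d-1}+2q^2)$, and therefore

$$\beta_d<3q^{d+2}. \tag{10}$$

**Lemma 4 (Evaluation by a feeder).** Let $0\le d\le D$, and let $\Phi:Z^d\times\mathcal S\to\mathbb F_q$ be admissible. Let $u,v$ be disjoint ports that avoid $\mathcal W_1,\dots,\mathcal W_d$.

There is a feeder $M_d(\Phi;u,v)$ of depth $d$ and throughput at most $4\beta_d$ such that, for every $y$ encoding an address,

$$
f(y)=\beta_d+\sum_{s\in\mathbb F_q}\big|y_{u_s}-y_{v_{s+\varphi}}\big|,\qquad
\varphi=\Phi\big(h(x^1),\dots,h(x^d),\sigma\big). \tag{11}
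$$

*Proof.* Let $d=0$. For every $s,a\in\mathbb F_q$, place a switch between $u_s$ and $v_{s+a}$. Its on-set is $\{\sigma\in\mathcal S:\Phi(\sigma)=a\}$, and its off-set is the rest of $\mathcal S$. There are $q^2$ switches, and exactly those with $a=\varphi$ are on. Lemma 3 gives (11).

Now let $d\ge1$.

*Layers.* Put $\ell=(q-1)(n+1)$. We use layers $0,\dots,\ell$. Each layer assigns a time step to every *state* $(\rho,s)\in Z\times\mathbb F_q$. Layer $0$ assigns $u_s$ and layer $\ell$ assigns $v_s$, regardless of $\rho$. The states of the intermediate layers receive pairwise distinct steps of $\mathcal W_d$. This is possible because $\ell\le(q-1)^2$.

*Stages.* Consecutive layers are joined by a stage. The stages form $q-1$ rounds $t=1,\dots,q-1$. Each round has $n$ translation stages followed by one evaluation stage. Put $a_0=0$ and $a_t=t^{-1}\in\mathbb F_q$.

- In translation stage $i$ of round $t$, each state $(\rho,s)$ is joined to the next layer by two switches. One leads to $(\rho,s)$ and is on when $x^d_i=0$. The other leads to $(\rho+(a_t-a_{t-1})g_i,\ s)$ and is on when $x^d_i=1$.
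- In the evaluation stage of round $t$, each $\rho\in Z$ receives a feeder $M_{d-1}$ for the admissible function
$$(z_1,\dots,z_{d-1},\sigma)\mapsto-\Phi(z_1,\dots,z_{d-1},t\rho,\sigma).$$
Its first and second ports are the steps of the states $(\rho,\cdot)$ in the preceding and the following layer. These ports are disjoint and avoid $\mathcal W_1,\dots,\mathcal W_{d-1}$.

Scale all these switches and feeders by $q^{-m}$, and put all their devices in one group closed on $\mathcal W_d$. The result is $M_d(\Phi;u,v)$. It has depth $d$. Its throughput is at most $(q-1)(8qn+4\beta_{d-1})=4\beta_d$.

*Cut function of one stage.* Fix an address, and write $y^r(\omega)$ for the price of the step assigned to state $\omega$ in layer $r$. By Lemma 3 and the induction hypothesis, stage $r$ contributes a constant plus

$$q^{-m}\sum_\omega\big|y^{r-1}(\omega)-y^r(\Pi_r\omega)\big|. \tag{12}$$

Here $\Pi_r$ is a permutation of the states that depends only on the address.

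- For a translation stage, the constant is $2q$, and $\Pi_r$ adds $x^d_i(a_t-a_{t-1})g_i$ to $\rho$.
- For an evaluation stage, the constant is $\beta_{d-1}$, and $\Pi_r$ subtracts $\Psi(t\rho)$ from $s$, where
$$\Psi(z)=\Phi\big(h(x^1),\dots,h(x^{d-1}),z,\sigma\big).$$

The constants of all stages sum to $\beta_d$.

*Paths.* Follow a state $(z,s)$ of layer $0$ through these permutations, and write $h=h(x^d)$. After the translations of round $t$, its first coordinate is $\rho=z+t^{-1}h$. The evaluation stage of that round therefore subtracts $\Psi(h+tz)$ from the second coordinate.

The polynomial $t\mapsto\Psi(h+tz)$ has degree at most $q-2$. Every such polynomial sums to zero over $\mathbb F_q$, since each monomial of degree $0,\dots,q-2$ does. Hence the final second coordinate is

$$s-\sum_{t\ne0}\Psi(h+tz)=s+\Psi(h)=s+\varphi .$$

For every $z$, the path thus leads from the step $u_s$ to the step $v_{s+\varphi}$.

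*Closing the group.* By (4), the cut function of $M_d$ is obtained by minimizing over the prices on $\mathcal W_d$. This leaves the address unchanged.

Because the $\Pi_r$ are permutations, the $q^{m+1}$ paths partition the terms in (12) and share no intermediate step. The minimization therefore splits over the paths. Along one path, the minimum sum of absolute differences is $|y_{u_s}-y_{v_{s+\varphi}}|$, as in Example 1. For each $s$ there are $q^m$ paths, each of weight $q^{-m}$. This proves (11). ∎

*Proof of Theorem 2.*

*Parameters.* Put $\lambda=\log K$ and $b=\lceil\theta^{-1}\log\lambda\rceil$. By Bertrand's postulate there is a prime $q$ with $\lambda2^b<q\le2\lambda2^b$. Let $m$ be the largest integer with $q^{m+4}\le K$. Below, "large $K$" refers to a threshold that depends only on $\theta$.

For large $K$ we have $1\le m\le\lambda$ and $m(2^b-1)<q-\lambda$, so (9) holds. Also $\log q\le(1+\theta)b+1$ and $m\ge\lambda/\log q-5$. Thus

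$$\frac n\lambda\ge\frac b{(1+\theta)b+1}-\frac{5b}\lambda\ \longrightarrow\ \frac1{1+\theta}>1-\theta .$$

Finally, $q\le4\lambda^{1+1/\theta}$ and $1+1/\theta<2/\theta$. For large $K$ we therefore have

$$2^n\ge K^{1-\theta},\qquad 7q\le\lambda^{2/\theta}. \tag{13}$$

Write $\beta=\beta_D$. By (10), (13) and the hypothesis on $\varepsilon$,

$$\varepsilon\le(7q)^{-(D+2)}\le\frac1{49q^{D+2}}<\frac1{16\beta}. \tag{14}$$

Take $|\mathcal S|=\lfloor K/4\rfloor$ and $J=\lfloor K/(8q)\rfloor$. Reserve $J$ pairs of ports $(u^i,v^i)$, disjoint from each other and from all $\mathcal W_d$. The selector steps and these ports use at most $K/2$ steps. Since $D\le\lambda\le q/2$, the literal steps and the sets $\mathcal W_d$ use

$$D\big(2n+(q-1)^2q^{m+1}\big)\le Dq^{m+3}\le K/2$$

steps. Everything therefore fits in the horizon.

*The family of feeders.* Choose a set $\mathcal C\subseteq\{0,1\}^J$ with pairwise Hamming distances greater than $J/4$ and $|\mathcal C|\ge e^{J/8}$. Greedy selection achieves this, because a ball of radius $J/4$ contains at most a fraction $e^{-J/8}$ of the cube by Hoeffding's inequality.

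Let $T$ be any map from addresses to $\mathcal C$. For each coordinate $i\le J$, Lagrange interpolation on the grid gives a function $\Phi_i$ with

$$\Phi_i\big(h(x^1),\dots,h(x^D),\sigma\big)=T_i(x^1,\dots,x^D,\sigma)$$

and degree at most $2^b-1$ in each scalar variable. By (9), $\Phi_i$ is admissible.

Connect the $J$ feeders $M_D(\Phi_i;u^i,v^i)$ in parallel, and scale the result by $1/(4J\beta)$. This gives a feeder of depth $D$ with $\mu\le1$. Denote its cut function by $f_T$.

*Separation.* For an address $\xi$ and a word $w\in\{0,1\}^J$, let $y(\xi,w)$ be the following price vector. It encodes $\xi$. Outside the control steps, it equals one exactly at the steps $u^i_0$ and $v^i_{w_i}$, $i\le J$.

For the $i$th feeder, the sum in (11) is $0$ if $w_i=T_i(\xi)$ and $2$ otherwise. With $\operatorname{dist}$ denoting Hamming distance,

$$f_T\big(y(\xi,w)\big)=\frac14+\frac{\operatorname{dist}(w,T(\xi))}{2J\beta}.$$

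If $T\ne T'$, choose $\xi$ with $T(\xi)\ne T'(\xi)$ and put $y=y(\xi,T(\xi))$. Then

$$f_T(y)=\frac14,\qquad f_{T'}(y)>\frac14+\frac1{8\beta}. \tag{15}$$

Take $c(G)=(-G)_+$ and $L(k)=2y_k-1$. Every feasible profile has $|P(k)|\le1$, so the value (3) equals $\sum_ky_k-f(y)$. By (14) and (15), the values for $T$ and $T'$ differ by more than $2\varepsilon$.

A scheme that reports these values to within $\varepsilon$ must give the two feeders different strings. By Lemma 1, so must every $\varepsilon$-accurate scheme.

*Counting.* There are $2^{nD}|\mathcal S|$ addresses. By (13), the logarithm of the number of maps $T$ is at least

$$
\frac J8\,|\mathcal S|\,2^{nD}\ge K^{(1-\theta)(D+2)} \tag{16}
$$

for large $K$. This completes the proof. ∎

*Proof of Corollary 1.* Here $R=K^{1+o(1)}$, so Theorem 1 gives the upper bound. For each fixed $\theta$, the hypotheses of Theorem 2 hold for all large $K$. Let $\theta\to0$. ∎

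*Proof of Corollary 2.* Use the family above with $\theta=1/2$ and

$$D+2=\lfloor\log K/(4\log\log K)\rfloor .$$

Then $\varepsilon=1/K$ satisfies the hypothesis of Theorem 2, and (16) exceeds the stated bound for large $K$. It remains to realize each flexibility set of the family by an unbranched feeder.

Number the devices in depth-first order, so that each group is an interval. For a fixed $d$, the groups closed on $\mathcal W_d$ are disjoint intervals $\mathcal G_1,\dots,\mathcal G_r$, listed from left to right. All devices outside these groups have zero power on $\mathcal W_d$.

At a step of $\mathcal W_d$, the total power of the suffix $\{\min\mathcal G_i,\dots,N\}$ is therefore the sum of the powers of $\mathcal G_i,\dots,\mathcal G_r$. All these suffix sums vanish if and only if all the group sums vanish.

Replace each group constraint by the corresponding suffix constraint, and combine constraints on equal suffixes. The feasible set and the throughput are unchanged, and the suffixes form a chain. ∎

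## VI. Discussion

The upper bounds suggest a procedure for scheduling under line limits:

1. Choose a feasible baseline and remove the line limits that cannot bind.
2. Reduce the feeder level by level, using Theorem 1 or Theorem 3.
3. Solve the scheduling problem on the reduced feeder.
4. Disperse the schedule by a flow computation on the original feeder.

With Theorem 3, the last step is always feasible. With Theorem 1, one disperses a nearest feasible profile. Its cost is within $2\varepsilon$ of the optimum for every 1-Lipschitz $c$. In the regime of Corollary 1, no other type of model improves the worst-case exponent of Theorem 1.

### A. Models with Real Coefficients

A real coefficient can hold arbitrarily many bits. For linear models, this does not remove the growth of the exponent with depth.

**Proposition 1 (Linear models).** Under the hypotheses of Theorem 2, suppose that every feeder of depth at most $D$ with $\mu\le1$ has a model

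$$\hat{\mathcal F}=\{P:\ A(P,z)\le a\text{ for some }z\}$$

with $d_H(\mathcal F,\hat{\mathcal F})\le\varepsilon$, real coefficients, at most $r$ inequalities, and at most $r$ variables including $P$. Then $r=\Omega\big(K^{(1-\theta)(D+2)/3}\big)$.

*Proof.* We have $r\ge K$. Pad every model to $r$ rows and $r$ columns, so that it has $\nu=r(r+1)$ coefficients. For each binary price vector with $y_K=0$, record whether the model stays feasible after adding the inequality

$$y^\top P\ge\frac14+\frac1{16\beta}.$$

By (14) and (15), different maps $T$ give different records.

By Farkas' lemma and Cramer's rule, feasibility of a linear system is determined by the signs of the minors of its augmented matrix. The record is thus determined by the signs of at most $M=2^K4^{r+1}$ fixed polynomials in the coefficients, each of degree at most $r+1$.

Warren's bound, in the form given in [19], states that $M\ge\nu$ polynomials of degree at most $\Delta$ in $\nu$ variables have at most $(8e\Delta M/\nu)^\nu$ sign vectors. There are therefore $2^{O(r^3)}$ records. Comparison with (16) proves the claim. ∎

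### B. Partial Sums of Energy States

The constraints set aside in [1] also include bounds on partial sums of the energies. Theorem 3 does not extend to these.

**Proposition 2 (Shared energy bounds).** Let $K\ge6$, and allow time-varying bounds on $\sum_{j\in\mathcal G}e_j(k)$ for disjoint groups $\mathcal G$. Then every scheme that guarantees (8), for any finite $\varepsilon$, needs at least $2^{\lfloor K/3\rfloor}$ bits.

*Proof.* Put $r=\lfloor K/3\rfloor$, and split the first $3r$ steps into blocks of three. For $x\in\{0,1\}^r$ and $1\le i\le r$, let $a_i(x)=3i-3+x_i$ and $b_i=3i-1$. Put $b_0=b_r$.

Form a group of $r$ devices. Device $i$ charges an amount $t_i\in[0,1]$ at step $a_i(x)$ and discharges the same amount at step $b_{i-1}$. Require the total energy of the group to be zero at the end of every block. This forces $t_1=\dots=t_r$.

Let $y(x')$ equal one exactly at $a_1(x'),\dots,a_r(x')$ and $b_1,\dots,b_{r-1}$. For the group of $x$, the maximum of $y(x')^\top P$ is $(1-\operatorname{dist}(x,x'))_+$.

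Now take one group for each $x$ in an arbitrary set $\mathcal X\subseteq\{0,1\}^r$, and scale so that $\mu\le1$. The maximum of $y(x')^\top P$ is positive exactly when $x'\in\mathcal X$. Condition (8) preserves this property, so the model determines $\mathcal X$. ∎

### C. Limitations

The lower bounds are asymptotic and concern the worst case. They use large populations, irregular device availability, and lines with no headroom at some steps. They rule out uniform guarantees, but a particular feeder may still have a small model. Likewise, the reduced feeders are smaller than the original only for large populations.

Theorem 2 requires $\varepsilon$ to tend to zero as $K$ grows. We have not determined the size for constant $\varepsilon$.

For unrestricted depth a gap also remains. Corollary 2 gives a quasi-polynomial lower bound, whereas tabulating the cut function takes $O(2^K\log(2/\varepsilon))$ bits.

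Finally, the upper bounds do not cover conversion losses, voltage limits, or meshed networks. Dispersion assumes that the whole schedule is known.

## VII. Conclusion

We studied how nested line limits affect the aggregation of lossless storage in radial networks with a feasible baseline. For fixed depth $D$, and for inverse accuracy between polylogarithmic and polynomial in the horizon $K$, the optimal worst-case model has $K^{D+2+o(1)}$ bits. A reduced feeder attains this size, and no other representation improves the exponent. At unrestricted depth, size polynomial in $K$ and $1/\varepsilon$ is impossible even without branching. The main questions left open are the size at constant accuracy and the exact growth at unrestricted depth.

## References

[1] R. R. Appino, V. Hagenmeyer, and T. Faulwasser, "Towards optimality preserving aggregation for scheduling distributed energy resources," arXiv:1906.09183.

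[2] M. P. Evans, S. H. Tindemans, and D. Angeli, "A graphical measure of aggregate flexibility for energy-constrained distributed resources," arXiv:1805.09315.

[3] D. Angeli, Z. Dong, and G. Strbac, "Exact aggregate models for optimal management of heterogeneous fleets of storage devices," arXiv:2111.02395.

[4] F. L. Müller, J. Szabó, O. Sundström, and J. Lygeros, "Aggregation and disaggregation of energetic flexibility from distributed energy resources," arXiv:1705.02815.

[5] F. Al Taha, T. Vincent, and E. Bitar, "A multi-battery model for the aggregate flexibility of heterogeneous electric vehicles," arXiv:2304.06769.

[6] E. Öztürk, T. Faulwasser, K. Worthmann, M. Preißinger, and K. Rheinberger, "Alleviating the curse of dimensionality in Minkowski sum approximations of storage flexibility," arXiv:2311.01614.

[7] K. Mukhi, G. Loho, and A. Abate, "Exact characterization of aggregate flexibility via generalized polymatroids," arXiv:2503.23458.

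[8] "Polymatroidal representations of aggregate EV flexibility considering network constraints," arXiv:2509.16134.

[9] B. Cui, A. Zamzam, and A. Bernstein, "Network-cognizant time-coupled aggregate flexibility of distribution systems under uncertainties," arXiv:2012.06947.

[10] M. Zhai, L. Du, and Y. Chen, "Computationally transparent power flexibility aggregation via directional support evaluation," arXiv:2610.30428.

[11] R. Krauthgamer and I. Rika, "Mimicking networks and succinct representations of terminal cuts," arXiv:1207.6246.

[12] Y. Chen and Z. Tan, "Cut-preserving vertex sparsifiers for planar and quasi-bipartite graphs," arXiv:2407.10852.

[13] Y. Kenneth and R. Krauthgamer, "Cut sparsification and succinct representation of submodular hypergraphs," arXiv:2307.09110.

[14] A. Shapiro, "On complexity of multistage stochastic programs," *Operations Research Letters*, vol. 34, pp. 1–8, 2006.

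[15] D. Beaver and J. Feigenbaum, "Hiding instances in multioracle queries," in *Proc. STACS*, 1990.

[16] A. Potechin, "A note on amortized branching program complexity," arXiv:1611.06632.

[17] J. Cook and I. Mertz, "Tree evaluation is in space $O(\log n\cdot\log\log n)$," in *Proc. STOC*, 2024.

[18] E. Liberty, M. Mitzenmacher, J. Thaler, and J. Ullman, "Space lower bounds for itemset frequency sketches," in *Proc. PODS*, 2016.

[19] P. W. Goldberg and M. R. Jerrum, "Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers," *Machine Learning*, vol. 18, pp. 131–148, 1995.
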